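\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\def\cB{{\cal B}}
\def\cD{{\cal D}}
\def\cP{{\cal P}}
\def\norm#1{\|#1\|}
\def\inprod#1#2{\langle#1,\,#2\rangle}
\def\Range{\textup{Ran}}
\def\Null{\textup{Null}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\begin{document}

\title{\bf On a simple proof of the formula for the HS-Jacobian of the projector over a polyhedral convex set}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the theorem of Li, Sun and Toh that the orthogonal projector onto the null space of all active constraints is a generalized Jacobian, in the sense of Han and Sun, of the projector over a polyhedral convex set. The proof is one induction in which an inequality is either deleted or turned into an equation. It needs only linear algebra and the existence and uniqueness of nearest points. In particular, it does not use the KKT theorem, Farkas' lemma, Carath\'eodory's theorem or extreme points. The explicit formula for the Birkhoff polytope follows from one orthogonal decomposition. We also verify that the matrix in question always lies in the B-subdifferential, and hence is a Clarke generalized Jacobian, a point which Li, Sun and Toh left undecided.
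\end{abstract}

\noindent\textbf{Keywords:} Polyhedral projection, generalized Jacobian, doubly stochastic matrix

\noindent\textbf{AMS subject classifications:} 90C20, 90C25, 49J52.

\section{Introduction}

Consider a nonempty polyhedral convex set
\begin{equation}\label{eq:D}
D:=\{y\in\Re^n\mid Ay\ge b,\ By=d\},
\end{equation}
where $A\in\Re^{m\times n}$, $b\in\Re^m$, $d\in\Re^p$, and $B\in\Re^{p\times n}$ has full row rank. This paper concerns the generalized differentiation of the Euclidean projector $\Pi_D$, which sends $x\in\Re^n$ to its nearest point in $D$. The leading example is the Birkhoff polytope $\mathfrak{B}_n$, which consists of the nonnegative $n\times n$ matrices with all row and column sums equal to one.

Newton methods for equations involving $\Pi_D$ need a matrix to play the role of its derivative. For this purpose, Han and Sun \cite{HS} introduced a finite set of matrices $\cP(x)$, indexed by the linearly independent sets of active constraints that carry a multiplier. Li, Sun and Toh \cite[Theorem 1]{LST} proved that one element $P_0$ of $\cP(x)$, the HS-Jacobian, can be written down from the active set alone, with no constraint qualification. This is the main theorem of \cite{LST}, and both their formula for $\mathfrak{B}_n$ and their augmented Lagrangian method rest on it. Recently, Yang, Gu and Yuan \cite{YGY} used $P_0$ to train neural networks with projection layers, and Ding, Feng and Li \cite{DFL} used $\cP(x)$ to treat degenerate projection problems.

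The proof in \cite{LST}, which is the only one we know of, goes through the geometry of the set of multipliers. It relies on three results of polyhedral theory:
\begin{enumerate}
\item[(i)] the set of multipliers is nonempty, by the KKT theorem for linear constraints, that is, by Farkas' lemma;
\item[(ii)] since this set contains no line, it has an extreme point \cite[Corollary 18.5.3]{Rock};
\item[(iii)] the constraints in the support of an extreme point are linearly independent.
\end{enumerate}
The support is then completed to a basis, and two matrices are identified by a singular value decomposition. The papers \cite{DFL,YGY} use the same three results to show that $\cP(x)\ne\emptyset$. One can replace (ii) and (iii) by Carath\'eodory's theorem, or by the support reduction that proves it. The argument then still has two stages: a multiplier is first shown to exist, and is afterwards exchanged for a better one.

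Our proof constructs the required basis and its multiplier together. We delete one inequality and see whether the projection moves. If it does, the displacement vector shows three things at once: the inequality is active, it is independent of the equations, and its multiplier has the correct sign. A dependent set of constraints is never selected, so there is nothing to reduce. The simplification is that (i)--(iii) are no longer needed, either as citations or as separate lemmas. The whole proof is about as long as a short proof of (i) alone.

Inductions of this kind have a long history, and we claim no novelty for the device. Gale \cite{Gale} and Bartl \cite{Bartl} prove Farkas' lemma by induction on the number of inequalities. Bartl's proof (see also \cite[Section 4]{DK}) is the closest to ours, and our sign computation is borrowed from this line of argument. The alternative that a constraint is either unnecessary or tight at the optimum underlies Seidel's linear programming algorithm \cite{Seidel}. Inequalities are also turned into equations one at a time in the proof of Farkas' lemma by Conforti, Di Summa and Zambelli, presented in \cite[Section 10]{vS}. Our contribution is the observation that, when run on the projection problem, the induction yields the full theorem of \cite{LST} at almost no extra cost.

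Section \ref{sec:poly} contains the proof, followed by a short verification that $P_0$ is a Clarke generalized Jacobian. Section \ref{sec:birk} derives the formula for the Birkhoff polytope, and Section \ref{sec:concl} concludes. The convergence theorems for the algorithms in \cite{LST} are separate results and are not considered here.

We end this section with our notation. The range, null space and Moore--Penrose pseudo-inverse of a matrix $H$ are written $\Range(H)$, $\Null(H)$ and $H^\dagger$. The $i$th row of $A$ is $A_i$, and $A_K$ consists of the rows with indices in $K$, in increasing order. The identity matrix is $I_n$, and $e$ is a vector of ones of suitable length. We put
\[
Q(H):=H^T(HH^T)^\dagger H .
\]
Matrices with no rows are allowed, and $Q(H)=0$ for such a matrix.

\section{The HS-Jacobian for a general polyhedral convex set}\label{sec:poly}

We first recall the definitions from \cite{HS,LST}. Fix $x\in\Re^n$ and write
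\[
z:=\Pi_D(x),\qquad I:=\{i\mid A_iz=b_i\},\qquad
H_K:=\left[\begin{array}{c}A_K\\ B\end{array}\right]\quad (K\subseteq I).
\]
Let $\cD(x)$ be the family of sets $K\subseteq I$ such that $H_K$ has full row rank and
\begin{equation}\label{eq:mult}
x-z=\sum_{i\in K}\lambda_iA_i^T+B^T\mu
\quad\mbox{for some $\lambda_i\le0$ $(i\in K)$ and $\mu\in\Re^p$.}
\end{equation}
Since $z\in D$ and $K\subseteq I$, condition \eqref{eq:mult} says exactly that the projection problem has a KKT multiplier $(\lambda,\mu)$ with ${\rm supp}(\lambda)\subseteq K$. The Han--Sun set is
\[
\cP(x):=\{I_n-H_K^T(H_KH_K^T)^{-1}H_K\mid K\in\cD(x)\}=\{I_n-Q(H_K)\mid K\in\cD(x)\}.
\]
We do not assume that multipliers exist or that $\cD(x)$ is nonempty. The only preparation we need is the following textbook fact, whose proof is included for completeness.

\begin{lemma}\label{lem:Q}
For every matrix $H$, the matrix $Q(H)$ is the orthogonal projector onto the row space $\Range(H^T)$.
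\end{lemma}
\begin{proof}
Clearly $Q(H)$ vanishes on $\Null(H)=\Range(H^T)^\perp$. If $w=H^Tu$, then $w-Q(H)w$ lies in $\Range(H^T)$. It also lies in $\Null(H)$, because $N=HH^T$ satisfies $NN^\dagger N=N$. Hence it is zero.
\end{proof}

\begin{theorem}[Li, Sun and Toh]\label{thm:main}
For every $x\in\Re^n$, the matrix
\[
P_0:=I_n-H_I^T(H_IH_I^T)^\dagger H_I
\]
belongs to $\cP(x)$.
\end{theorem}
\begin{proof}
By Lemma \ref{lem:Q}, it suffices to prove the following claim:
\begin{center}
\emph{some $K\subseteq I$ satisfies \eqref{eq:mult} and makes the rows of $H_K$ a basis of the row space of $H_I$.}
\end{center}
We use induction on $m$, for all systems \eqref{eq:D} at once. If $m=0$, then $D=z+\Null(B)$, so $x-z\in\Null(B)^\perp=\Range(B^T)$, and $K=\emptyset$ works. If $m\ge1$, let $D'\supseteq D$ be obtained by deleting the last inequality, and write $\Pi_{D'}(x)=z+h$.

\medskip\noindent
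\emph{Case 1: $h=0$.} Take the set $K$ that the induction hypothesis gives for $D'$. If $m\in I$ and $A_m$ is not in the row space of $H_K$, add $m$ to $K$, with $\lambda_m=0$.

\medskip\noindent
\emph{Case 2: $h\ne0$.} Now $\norm{x-z-h}<\norm{x-z}$, and in particular $\inprod{x-z}{h}>0$. By convexity, each point $z+th$ with $0<t\le1$ lies in $D'$ and is closer to $x$ than $z$ is. It is therefore outside $D$, so that $A_m(z+th)<b_m\le A_mz$. Hence
\[
A_mh<0\qquad\mbox{and, letting $t\downarrow0$,}\qquad A_mz=b_m .
\]

Replace the last inequality by the equation $A_my=b_m$. The equations remain linearly independent, because $Bh=0$ and $A_mh\ne0$. The new polyhedron lies in $D$ and contains $z$, so $z$ and $H_I$ are unchanged. Take the set that the induction hypothesis gives for the new system, and add $m$ to it. The resulting $K$ satisfies the claim, except possibly for the sign of $\lambda_m$. For $i\in K\setminus\{m\}$ we have $\lambda_i\le0$, and also $A_ih\ge0$ because $A_i(z+h)\ge b_i=A_iz$. Therefore
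\[
0<\inprod{x-z}{h}=\sum_{i\in K}\lambda_iA_ih\le\lambda_mA_mh ,
\]
and $A_mh<0$ gives $\lambda_m<0$.
\end{proof}

\begin{remark}\label{rmk:rank}
If $D$ is given with linearly dependent equations, one keeps a maximal independent subset of them in order to define $\cP(x)$. This changes neither $D$ nor the row space of $H_I$. By Lemma \ref{lem:Q}, $P_0$ may thus be computed with all the equations left in place.
\end{remark}

\begin{remark}
Every proof of Theorem \ref{thm:main} must in effect either quote or establish Farkas' lemma and Carath\'eodory's theorem for cones. Indeed, suppose that $\inprod{g}{y}\ge0$ on $D=\{y\mid Ay\ge0\}$. Then $\Pi_D(-g)=0$, and \eqref{eq:mult} expresses $g$ as a nonnegative combination of linearly independent rows of $A$. Here both results are consequences of the induction.
\end{remark}

Recall that the B-subdifferential $\partial_B\Pi_D(x)$ is the set of limits of Jacobians of $\Pi_D$ along sequences of points of differentiability tending to $x$. Its convex hull is the Clarke generalized Jacobian $\partial\Pi_D(x)$. Whether $P_0\in\partial\Pi_D(x)$ is left undecided in \cite[after Remark 1]{LST}. When the active constraints are linearly independent, it follows from the equality $\cP(x)=\partial_B\Pi_D(x)$ proved in \cite[Theorem 1]{YGY}. The next proposition covers the general case. It can also be read off from Robinson's normal manifold \cite{Rob}, since the point $x_t$ below is interior to one of its cells, but a direct check is short.

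\begin{proposition}\label{prop:B}
For every $x\in\Re^n$, we have $P_0\in\partial_B\Pi_D(x)\subseteq\partial\Pi_D(x)$.
\end{proposition}
\begin{proof}
By Theorem \ref{thm:main}, $x-z=A_I^T\lambda+B^T\mu$ for some $\lambda\le0$ and some $\mu$. Fix $t>0$ and put $x_t:=x-tA_I^Te$. For $w\in\Re^n$, let $y:=z+P_0w$ and $(\alpha,\beta):=(H_IH_I^T)^\dagger H_Iw$, partitioned so that $w-P_0w=A_I^T\alpha+B^T\beta$. Then
\[
x_t+w-y=A_I^T\nu+B^T(\mu+\beta),\qquad \nu:=\lambda-te+\alpha .
\]
Since $H_IP_0=0$, we have $A_Iy=b_I$ and $By=d$. For all sufficiently small $w$, the other inequalities remain strict at $y$, and $\nu\le0$. Thus $y\in D$ and
\[
\inprod{x_t+w-y}{u-y}=\nu^T(A_Iu-b_I)\le0,\quad\forall\,u\in D,
\]
which means that $\Pi_D(x_t+w)=z+P_0w$. So $\Pi_D$ is differentiable at $x_t$ with Jacobian $P_0$, and $x_t\to x$ as $t\downarrow0$.
\end{proof}

\section{The HS-Jacobian of $\Pi_{\mathfrak{B}_n}(\cdot)$}\label{sec:birk}

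When the inequalities are sign constraints, the pseudo-inverse in $P_0$ can be replaced by a smaller one. The relevant identity is \cite[Proposition 2]{LST}, where it is obtained by passing to a full rank matrix and inverting a partitioned Gram matrix. Neither step is necessary.

\begin{proposition}\label{prop:split}
Let $\Theta\in\Re^{n\times n}$ be an orthogonal projector, for instance a diagonal $0$-$1$ matrix, and let $\Sigma:=I_n-\Theta$. Then every matrix $H$ with $n$ columns satisfies
\[
I_n-Q\left(\left[\begin{array}{c}\Theta\\ H\end{array}\right]\right)
=\Sigma-\Sigma H^T(H\Sigma H^T)^\dagger H\Sigma .
\]
\end{proposition}
\begin{proof}
Since $H^T=\Theta H^T+\Sigma H^T$, the space $\Range([\Theta\ H^T])$ is the orthogonal sum of $\Range(\Theta)$ and $\Range(\Sigma H^T)$. By Lemma \ref{lem:Q}, the left-hand side is therefore $I_n-\Theta-Q(H\Sigma)$. This equals the right-hand side because $\Sigma^2=\Sigma=\Sigma^T$.
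\end{proof}

Now write $\mathfrak{B}_n=\{X\in\Re^{n\times n}\mid X\ge0,\ \cB X=(e,e)\}$, where $\cB X:=(Xe,X^Te)$ and $\Re^{n\times n}$ carries the Frobenius inner product. Given $G\in\Re^{n\times n}$, let $\Xi$ be the linear operator that keeps the entries of a matrix at the positions where $\Pi_{\mathfrak{B}_n}(G)$ is positive and sets the others to zero. We recover \cite[Proposition 3]{LST}, with the additional conclusion about the B-subdifferential.

\begin{proposition}
The HS-Jacobian of $\Pi_{\mathfrak{B}_n}$ at $G$ is
\[
P_0=\Xi-\Xi\cB^*(\cB\Xi\cB^*)^\dagger\cB\Xi .
\]
It is self-adjoint and positive semidefinite, and it belongs to both $\cP(G)$ and $\partial_B\Pi_{\mathfrak{B}_n}(G)$.
\end{proposition}
\begin{proof}
Identify $\Re^{n\times n}$ with $\Re^{n^2}$. The normals of the active inequalities span the range of $\Theta:=I_{n^2}-\Xi$. The formula thus follows from Remark \ref{rmk:rank} and Proposition \ref{prop:split} with $H=\cB$. By Lemma \ref{lem:Q}, $P_0$ is an orthogonal projector, so it is self-adjoint and positive semidefinite. The two memberships are Theorem \ref{thm:main} and Proposition \ref{prop:B}.
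\end{proof}

\section{Conclusion}\label{sec:concl}

We have proved the theorem of Li, Sun and Toh, for every nonempty polyhedral convex set and at every point, by one induction on the number of inequalities. A single displacement vector does the work of the KKT theorem and of the extreme point theory in the original proof, and an orthogonal decomposition replaces the block matrix computation for the Birkhoff polytope. The resulting matrix is moreover the ordinary Jacobian of the projector at points arbitrarily close to the given one.

\begin{thebibliography}{99}

\bibitem{Bartl}
{\sc D. Bartl}, {\em A very short algebraic proof of the Farkas lemma}, Math. Methods Oper. Res., 75 (2012), pp.~101--104.

\bibitem{DFL}
{\sc C. Ding, F. Feng, and X. Li}, {\em Semismooth Newton methods for degenerate polyhedral projection}, arXiv:2607.12551, 2026.

\bibitem{DK}
{\sc M. Dvorak and V. Kolmogorov}, {\em Duality theory in linear optimization and its extensions -- formally verified}, arXiv:2409.08119, 2024.

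\bibitem{Gale}
{\sc D. Gale}, {\em The Theory of Linear Economic Models}, McGraw-Hill, New York, 1960.

\bibitem{HS}
{\sc J. Han and D. Sun}, {\em Newton and quasi-Newton methods for normal maps with polyhedral sets}, J. Optim. Theory Appl., 94 (1997), pp.~659--676.

\bibitem{LST}
{\sc X. Li, D. Sun, and K.-C. Toh}, {\em On the efficient computation of a generalized Jacobian of the projector over the Birkhoff polytope}, Math. Program., 179 (2020), pp.~419--446. Numbering as in arXiv:1702.05934, version dated April 18, 2018.

\bibitem{Rob}
{\sc S. M. Robinson}, {\em Normal maps induced by linear transformations}, Math. Oper. Res., 17 (1992), pp.~691--714.

\bibitem{Rock}
{\sc R. T. Rockafellar}, {\em Convex Analysis}, Princeton University Press, Princeton, 1970.

\bibitem{Seidel}
{\sc R. Seidel}, {\em Small-dimensional linear programming and convex hulls made easy}, Discrete Comput. Geom., 6 (1991), pp.~423--434.

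\bibitem{vS}
{\sc B. von Stengel}, {\em Zero-sum games and linear programming duality}, arXiv:2205.11196, 2022.

\bibitem{YGY}
{\sc Z. Yang, Z. Gu, and Y. Yuan}, {\em Efficient and provably convergent end-to-end training of deep neural networks with linear constraints}, arXiv:2605.11526, 2026.

\end{thebibliography}

\end{document}
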